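# Online Interference Mitigation from Quantized Alarms: The Exact Exponent of the Outage–Regret Trade-off

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network that shares spectrum with protected receivers often hears nothing from them but a coarse alarm. We determine what such alarms are worth when channels vary arbitrarily. The network jointly controls $d\ge2$ powers and learns its own concave utility after each frame. About interference, it is told only how many of $q$ fixed levels the worst normalized value exceeded, the lowest level being the outage threshold. It competes with the best fixed profile that never causes an outage. Fix $d$, $q$ and a bound $\Gamma\ge2d$ on the normalized interference. For regret budgets $R$ between $\sqrt T\,\mathrm{polylog}\,T$ and $o(T)$, we prove that the minimax number of outages in $T$ frames is $(T/R)^{(d-1)/(d+q-2)}$, up to polylogarithmic factors. The upper bound allows any number of receivers and an adaptive adversary. The matching lower bound uses $d$ receivers and i.i.d. gains. Hence $\tilde O(\sqrt T)$ regret with polylogarithmically many outages requires order $\log T/\log\log T$ fixed levels. Two levels suffice, with bounds polynomial in $d$, if the second is redrawn at random in every frame.**

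***Index Terms*—Arbitrarily varying channels, interference outage, quantized feedback, online optimization, minimax bounds**

## I. Introduction

Dense Internet of things (IoT) deployments must coexist with receivers that tolerate little interference. The channels to these receivers change as devices move and switch on or off. The receivers may also belong to another system, which returns only a graded alarm such as "tolerable", "too high" or "far too high". A designer needs to know how many grades to provide, where to place them, and how many outages are then unavoidable.

Marcastel, Belmega, Mertikopoulos and Fijalkow [1] posed the problem of maximizing throughput under an interference cap with no statistical model of the channels. They turn the cap into a penalty and study the regret of exponential learning with gradient feedback. They measure how often the cap is broken only by simulation, and they point to missing channel state information as an obstacle to enforcing it.

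This paper determines the optimal growth rate of the number of outages when the interference channels are never observed. We assume that the network's own utility is revealed after each frame. In fixed dimension $d$, with $q$ fixed alarm levels, the optimal regret $R\gtrsim\sqrt T$ and outage count $M$ obey

$$R\cdot M^{1+\frac{q-1}{d-1}}=\tilde\Theta(T)$$

in the worst case over networks. Each additional level therefore adds only $1/(d-1)$ to the exponent. A single randomized level removes the trade-off.

The difficulty is that a graded alarm is flat almost everywhere. A direction of improvement can be recovered by contracting the transmitted profile toward an *anchor*. Contracting toward silence costs throughput. Contracting toward a good, safe profile is almost free, but no such profile is known. Our main tool (Lemma 2) extracts a valid inequality from every anchor, safe or not. We then show that about $\rho^{d-1}$ anchors bridge levels whose excesses over the threshold differ by a factor $\rho$.

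The closest guarantees come from online optimization with long-term constraints [2]. When each adversarial constraint is revealed after the frame, regret $O(\sqrt T)$ is compatible with total violation $\tilde O(\sqrt T)$ [3], and with $O(T^{1/3})$ if $d=2$ [4]. Reference [5] reviews these results and proves an $\Omega(T^{(d-1)/(2d)})$ bound for the leading algorithm. Those works allow general convex constraints, and the bound of [3] is dimension-free. For interference constraints in fixed dimension, two alarm levels already give smaller exponents than [3], [4], at a polylogarithmic cost in regret. Our bounds also count every outage, however slight. Learning static or slowly fading channels from coarse feedback is studied in [6], [7], and [7] reports that multilevel feedback outperforms binary feedback. A fixed unknown constraint is treated in [8].

Several ingredients are borrowed. One-point estimation by integration by parts is from [9]. Cutting with a smoothed logarithm of a star-shaped function appears in [10]. Flattening the exponential weights and restarting on negative regret are adapted from bandit convex optimization [11], [12]. Dithering is classical [13].

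## II. System Model and Problem Formulation

Let $p\in\mathcal P$ collect the network's $d\ge2$ transmit powers. The set $\mathcal P\subset\mathbb R^d_+$ is compact and convex, contains $0$, and has nonempty interior. Each frame $t=1,\dots,T$, with $T\ge4$, has a continuous concave utility $U_t:\mathcal P\to[0,1]$, such as a normalized sum capacity. It also has a *load*

$$c_t(p)=\max_i\,\langle g_i(t),p\rangle,\qquad g_i(t)\in\mathbb R^d_+. \tag{1}$$

Here $i$ ranges over finitely many receiver–subcarrier pairs, and gains are divided by the interference tolerance. Frame $t$ is an *outage* if the transmitted profile $p_t$ has $c_t(p_t)>1$. We assume that $c_t\le\Gamma$ on $\mathcal P$ for a known $\Gamma\ge2$. The pair $(U_t,c_t)$ may depend on the entire past, but not on the randomness drawn in frame $t$.

The designer fixes levels $1=\lambda_1<\dots<\lambda_q$. After frame $t$, the network learns $U_t$ and the single report $\ell_t(p_t)$, where

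$$\ell_t(p)=\#\{j:c_t(p)>\lambda_j\},\qquad p\in\mathbb R^d. \tag{2}$$

*Remark II.1.* The cap of [1], with $K$ devices and $S$ subcarriers, is the case $d=KS$ with one linear form per subcarrier. An offline device has zero gains. Unlike [1], we let the utility and the load involve different gains, and the powers are chosen jointly, for instance by the access point.

Let $\mathcal P^*=\{u\in\mathcal P:c_t(u)\le1\text{ for all }t\}$. The performance criteria are

$$\mathrm{Reg}(T)=\max_{u\in\mathcal P^*}\sum_{t=1}^T\big(U_t(u)-U_t(p_t)\big),\qquad \mathrm{Out}(T)=\#\{t:c_t(p_t)>1\}.$$

Let $\mathrm{Out}^*(T,R)$ be the least $M$ with the following property. For every $\mathcal P$ of dimension $d$, some choice of $q$ levels and some policy achieve $\mathrm{Reg}(T)\le R$ and $\mathrm{Out}(T)\le M$ with probability at least $3/4$ in every environment. Regret of order $\sqrt T$ is unavoidable even without constraints [14].

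## III. Exponential Learning from Alarms

Fix $\rho\in[2,T]$ and a sufficiently large absolute constant $C_0$. Write $f_t=1-U_t$ and set

$$L=\lceil C_0(d+q+\log(\Gamma T))\rceil,\quad \gamma=L^{-17},\quad n=L^{24},\quad \pi=L^{-10}(L^7\rho)^{1-d},\quad \varepsilon=1/T.$$

Let $s_j=\Gamma\rho^{j-q}$ for $1\le j\le q$. We use the levels $\lambda_{j+1}=1+s_j$ for $j<q$. Time is divided into phases, phases into epochs, and epochs into stages.

**Nominal profile.** Each epoch has a fixed convex score $V:\mathcal P\to\mathbb R$ and a rate $\eta$. Let $\mu\propto e^{-V}$ be the associated probability density on $\mathcal P$, with mean $m$ and covariance $\Sigma$. We use the coordinates $x(v)=m+L^{-2}\Sigma^{1/2}v$, with inverse $u\mapsto v(u)$. The nominal profile is

$$x_t=x(w_t),\qquad w_t=-G/\sqrt{|G|^2+T},\qquad G=\sum\nolimits_sG_s.$$

Here $G_s$ is a subgradient of $f_s\circ x$ at $w_s$, and sums over $s$ cover the elapsed frames of the epoch. Define

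$$A(v)=\sum\nolimits_s\langle G_s,v-w_s\rangle,\qquad B(u)=\sum\nolimits_s\big(f_s(u)-f_s(x_s)\big)-A(v(u)). \tag{3}$$

Each frame adds a nonnegative convex function to $B$. Hence the *candidate set*

$$\mathcal C=\{u\in\mathcal P:|v(u)|\le L^5,\ \eta B(u)\le\gamma\}$$

is convex and shrinks during the epoch.

**Probes.** A probe has an anchor $z\in\mathcal P$ and a ratio $r_0\in(0,1)$. Put

$$\varphi(r)=\frac{1+\varepsilon}{r(1+\varepsilon-r)},\qquad\kappa=\int_{r_0}^1\varphi(r)\,dr.$$

The probe draws $\xi$ from the density $\nu\propto e^{-|\xi|}$ on $\mathbb R^d$. Independently, with probability $1/3$ each, it takes $r=1$, $r=r_0$, or $r$ with density $\varphi/\kappa$. It transmits $z+r(x(\xi)-z)$. If $|\xi|\ge L$, the probe is cancelled and the frame is treated as nominal.

Let $\chi_0=\min\{1,(L-|\xi|)_+\}$, let $\chi_j=\chi_0\xi_j/L$ for $1\le j\le d$, and let $\chi=(\chi_0,\dots,\chi_d)$. Define a $(d+1)\times(d+1)$ matrix $W$ by its action on vectors $(1,v)$. In the first two cases, $W(1,v)=3\chi$ and $W(1,v)=-3\chi$, respectively. In the third,

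$$[W(1,v)]_j=3\kappa\Big(d\chi_j+\big\langle\chi_j\xi/|\xi|-\nabla\chi_j,\ v-\xi\big\rangle\Big). \tag{4}$$

The probe *records* the matrix $\ell_t(p_t)W$. For a matrix with $Q(1,v)=(a+\langle y,v\rangle,\ b+Hv)$, write

$$\Psi_Q(v)=a+\langle y,v\rangle+|b+Hv|,\qquad D(Q)=a+L\operatorname{tr}H.$$

**Arms.** Let $\delta=1/(3L\rho)$ and $o=v(0)$. In $v$-coordinates, the *tube* with unit direction $e$ is

$$\{o+\tau e+\zeta:\ \tau\ge0,\ \zeta\perp e,\ |\zeta|\le\delta\}.$$

Its $k$-th *cell* is the part with $k\delta\le\tau<(k+1)\delta$. In each epoch, cover the ball $|v|\le L^5$ by at most $(L^7\rho)^{d-1}$ tubes (see the Appendix). Each stage creates the following arms:

- The *monitor* transmits $x(\xi)$, with the same cancellation rule, and only counts its outages.
- The *back-off arm* is the probe with $z=0$ and $r_0=1/(1+s_1)$.
- For each tube meeting $\mathcal C$, let $k$ be the lowest index of a cell meeting $\mathcal C$. For each $0\le j<L$ such that cell $k+2^j-1$ meets $\mathcal C$, a *tube arm* is the probe with $r_0=1/\rho$ and an anchor in that intersection.

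There are at most $L^{-8}/\pi$ arms. An arm is *retired* once it has caused $10n$ outages. A tube arm is also retired as soon as $\eta B>\gamma$ at some point that it could transmit. We write $\hat Q$ for the sum of an arm's records.

**Algorithm 1.** Start with $V=0$ and $\eta=L^{-18}T^{-1/2}$. In each frame, select each unretired arm with probability $\pi$, and transmit $x_t$ with the remaining probability. After the feedback, apply the first applicable rule.

1. If $\eta|G|\ge\gamma$, end the epoch with $\Psi=0$.
2. If $\eta B(x(v_0))\ge\gamma$ for some $|v_0|\le2L$, take a subgradient $y$ of $(\eta/\gamma)B\circ x$ at $v_0$. End the epoch with $\Psi(v)=(1+\langle y,v-v_0\rangle)_+/\max\{1,|y|\}$.
3. If the monitor has caused $n$ outages and some arm has $D(\hat Q)\ge n/10$, end the epoch with $\Psi=(10/n)\Psi_{\hat Q}$.
4. If the monitor has caused $n$ outages, start a new stage. If this was the $L$-th stage, end the epoch instead, with $\Psi\equiv1$.

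When an epoch ends, update

$$V(u)\leftarrow V(u)+\eta A(v(u))+\gamma\Psi(v(u))-\gamma L^{-2}\big(V(u)-\min V+d\big). \tag{5}$$

After every $L^{20}$ epochs, start a new phase by resetting $V=0$ and halving $\eta$.

Our first result, proved in the Appendix like the others, bounds both criteria.

**Theorem 1.** *In every environment of Section II, Algorithm 1 satisfies, with probability at least $1-1/T$,*

$$\mathrm{Reg}(T)\le L^{21}\sqrt T+\Gamma T\rho^{-(d+q-2)},\qquad \mathrm{Out}(T)\le L^{7d+50}\rho^{d-1}.$$

For the converse, consider two networks indexed by $k\ge2$. Network (a) has $d=k$ devices, one band and $k$ protected receivers. Network (b) has the constraints of [1], with two devices, one receiver and $k$ subcarriers. In both, the utility is a fixed, known sum capacity and $\Gamma=2k$.

**Theorem 2.** *Let $M=\rho^{k-1}/(64(3k)^{k-1})$, and assume $M\ge1$ and $\rho^{k-1}\le T$. In either network, for any $q$ fixed levels and any policy, there are gains, i.i.d. across frames, for which with probability at least $1/3$*

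$$\mathrm{Out}(T)>M\qquad\text{or}\qquad\mathrm{Reg}(T)\ge\frac{T\rho^{-(k+q-2)}}{2k}-2M.$$

*This holds even if all gains are disclosed after every frame without an outage.*

For network (a), the exponents in the two theorems coincide.

**Corollary 1.** *Fix $d\ge2$ and $\Gamma\ge2d$, and let $T\to\infty$.*

*(i) If $q$ is fixed and $2L^{21}\sqrt T\le R=o(T)$, then, up to factors polylogarithmic in $T$,*

$$\mathrm{Out}^*(T,R)=\tilde\Theta\Big((T/R)^{\frac{d-1}{d+q-2}}\Big).$$

*(ii) Regret $\tilde O(\sqrt T)$ with polylogarithmically many outages can be guaranteed if and only if $q=\Omega(\log T/\log\log T)$.*

The lower bound hides the interference between two known levels. A level that the environment cannot predict prevents this.

**Theorem 3.** *Suppose that each report consists of $\mathbf 1\{c_t(p_t)>1\}$ and $\mathbf 1\{c_t(p_t)>1/r_t\}$. Here $r_t$ is drawn afresh from the law of $r$ above, with $r_0=1/(1+\Gamma)$, and is disclosed after the frame. Then some policy achieves, with probability at least $1-1/T$,*

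$$\mathrm{Reg}(T)\le L^{21}\sqrt T,\qquad\mathrm{Out}(T)\le L^{57},\qquad L=O(d+\log(\Gamma T)).$$

## IV. Numerical Values

At regret $\tilde\Theta(\sqrt T)$, Corollary 1 gives $\tilde\Theta(T^a)$ outages with $a=(d-1)/(2(d+q-2))$. The table lists $a$.

| $d$ | $q=2$ | $q=7$ | $q=255$ | two levels, one random |
|---|---|---|---|---|
| 2 | 0.250 | 0.071 | 0.002 | 0 |
| 10 | 0.450 | 0.300 | 0.017 | 0 |
| 200 | 0.498 | 0.485 | 0.220 | 0 |

These are asymptotic exponents, not simulation results. The powers of $L$ were chosen to ease verification and are too large for the bounds to be informative at practical horizons.

## V. Conclusions

In fixed dimension, with utilities revealed after each frame, we have found the minimax exponent of the outage–regret trade-off for every number of fixed alarm levels. Geometrically spaced levels attain it. One randomized level is asymptotically better than any constant number of fixed ones.

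Our bounds do not determine the exponent for a single receiver, where Theorem 2 involves $S$ and Theorem 1 involves $KS$. We also make no claim of computational efficiency.

## Appendix

Below, $c$ and $C$ are absolute constants independent of $C_0$, and $\|\cdot\|$ is the Frobenius norm. We repeatedly use $L\ge C_0(d+q+\log(\Gamma T))$ to absorb constants. Let

$$V_*=\min V,\qquad\mathcal P^\circ=\{u\in\mathcal P:(1+\varepsilon)c_t(u)\le1\text{ for all }t\}.$$

### A. Preliminaries

**Lemma 1.** *Let $v$ denote the coordinates of a point drawn from $\mu$.*

*(a) $\mathbb E\langle y,v\rangle_+\ge6L|y|$ for all $y$. In particular, $\mathcal P$ contains $x(w)$ whenever $|w|\le6L$.*

*(b) $\mathbb E\Psi_Q(v)\ge D(Q)$ for all $Q$.*

*(c) If $F$ is $\Lambda$-Lipschitz and $\Lambda L^3\le1$, then $\log\mathbb Ee^{F(v)}\le\mathbb EF(v)+\Lambda^2L^6$.*

*(d) $\mathbb E_\mu e^{s(V-V_*)}\le(1-s)^{-d}$ for $0\le s<1$.*

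*(e) $1+|v(u)|\le L^3(V(u)-V_*+d)$ for all $u\in\mathcal P$.*

*Proof:* The vector $v$ is log-concave and centered, with covariance $L^4I$. Borell's lemma [15] gives $\mathbb E\exp(cN/\mathbb EN)\le2$ for every nonzero seminorm $N$ of a log-concave vector. Hence $\mathbb EN\ge c(\mathbb EN^2)^{1/2}$.

Thus $\mathbb E\langle y,v\rangle_+=\frac12\mathbb E|\langle y,v\rangle|\ge cL^2|y|$. This also bounds the support function of $v(\mathcal P)$ from below, proving (a). Likewise, $\mathbb E|b+Hv|\ge cL^2\|H\|\ge L\operatorname{tr}H$, proving (b).

For (c), $Y=F(v)-\mathbb EF(v)$ has subexponential norm $\|Y\|_{\psi_1}\le C\Lambda L^2\sqrt d$. A centered variable with $\|Y\|_{\psi_1}\le c$ satisfies $\log\mathbb Ee^Y\le C\|Y\|_{\psi_1}^2$ [16, Prop. 2.7.1].

For (d), let $u_*$ minimize $V$. Convexity gives $V((1-s)u+su_*)-V_*\le(1-s)(V(u)-V_*)$. Exponentiate the negatives, integrate over $\mathcal P$, and change variables.

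For (e), let $X\sim\mu$. Since $V((X+u)/2)\le V(X)+(V(u)-V_*)/2$, the density of $(X+u)/2$ is at most $2^de^{(V(u)-V_*)/2}\mu$. Apply Jensen's inequality and Borell's lemma to the linear form of norm $cL^{-2}$ in the direction of $v(u)$. This yields

$$\exp\big(c|v(u)|/(2L^2)\big)\le2^{d+1}e^{(V(u)-V_*)/2}.$$

Taking logarithms proves (e). ∎

*Number of tubes.* Put $R_o=|o|+L^5$. The directions from $o$ to the ball $|v|\le L^5$ lie in a spherical cap of Euclidean radius $6L^5/R_o$. This is trivial if $|o|\le2L^5$. Otherwise they are within $2L^5/|o|$ of $-o/|o|$. The cap has a $(\delta/R_o)$-net of size at most $(CL^5/\delta)^{d-1}\le(L^7\rho)^{d-1}$. The corresponding tubes cover the ball.

*The sampling law.* For measurable $F\ge0$,

$$\mathbb EF(\xi+\zeta)\le e^{|\zeta|}\,\mathbb EF(\xi),\qquad\nu(\chi_0<1)\le2^de^{-(L-1)/2}\le\frac1{qT}. \tag{A.1}$$

Moreover, $|\chi_j|\le1$, $|\nabla\chi_j|\le2$ and $\kappa\le\log(1/r_0)+\log(1+T)\le L/3$. Hence $\|W\|\le L^3$, and every record has norm at most $L^4$.

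*The nominal profile.* Since $f_t\circ x$ takes values in $[0,1]$ on the ball of radius 2, we have $|G_t|\le1$. The function $G\mapsto\sqrt{|G|^2+T}$ is convex and $T^{-1/2}$-smooth, with gradient $-w_t$. Summing its first-order expansions, and using rule 1, gives throughout each epoch

$$|G|-2\sqrt T\le A(0)\le|G|,\qquad\eta|G|\le2\gamma,\qquad\eta\sqrt T\le\gamma/L. \tag{A.2}$$

### B. Every anchor gives a valid inequality

**Lemma 2.** *Let $Q_t$ be the expected record of any probe $(z,r_0)$ in frame $t$, counting a cancelled probe as zero. Then $\Psi_{Q_t}(v(u))\le0$ for all $u\in\mathcal P^\circ$. Moreover, with $x=x(\xi)$,*

$$D(Q_t)=\mathbb E\big[\chi_0\,\big(\ell_t(x)-\ell_t(z+r_0(x-z))\big)\big]. \tag{A.3}$$

*Proof:* Drop the index $t$ and write $\ell=\psi\circ c$. The step function $\psi$ is a bounded pointwise limit of smooth nondecreasing functions vanishing on $(-\infty,1]$. Since $Q$ involves only values of $\ell$, dominated convergence lets us assume that $\psi$ is such a function.

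Put $u^z=(1+\varepsilon)u-\varepsilon z$. Gains and powers are nonnegative, so $c(u^z)\le1$. By convexity, for almost every $y$,

$$\langle\nabla\ell(y),u^z-y\rangle\le\psi'(c(y))\,\big(c(u^z)-c(y)\big)\le0.$$

At $y_r=z+r(x-z)$ we have

$$u^z-y_r=(1+\varepsilon)(u-x)+(1+\varepsilon-r)(x-z).$$

Substitute this, divide by $1+\varepsilon-r$, and integrate over $[r_0,1]$. The second term integrates to $\ell(x)-\ell(y_{r_0})$. With $\Phi(\xi)=\int_{r_0}^1\ell(y_r)\varphi(r)\,dr$, we obtain for almost every $\xi$

$$\Theta:=\ell(x)-\ell(y_{r_0})+\langle\nabla\Phi(\xi),v-\xi\rangle\le0\qquad\text{at }v=v(u).$$

The bracket in (4) equals $-\nu^{-1}\operatorname{div}_\xi(\nu\chi_j(v-\xi))$. Integration by parts therefore gives $Q(1,v)=\mathbb E[\Theta\chi]$ for every $v$. Since $|\xi|\le L$ on the support of $\chi_0$,

$$\Psi_Q(v(u))=\mathbb E[\chi_0\Theta]+\big|\mathbb E[\chi_0\Theta\,\xi/L]\big|\le\mathbb E[\chi_0(\Theta+|\Theta|)]=0.$$

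Finally, $L\operatorname{tr}H=\mathbb E[\chi_0\langle\nabla\Phi,\xi\rangle]$. This cancels the corresponding term in the entry $a$ and gives (A.3). ∎

### C. Every epoch gives a cut

For an arm, let $Y$ count its outages and let $\bar Y$ be the sum of their conditional probabilities. Let $\bar Q=\pi\sum_tQ_t$, summed over the frames in which the arm is unretired. We claim that with probability at least $1-1/(2T)$, for all arms and at all times,

$$Y\le2\bar Y+L^2,\qquad\bar Y\le2Y+L^2,\qquad\|\hat Q-\bar Q\|\le L^6\sqrt n. \tag{A.4}$$

The processes $e^{Y-(e-1)\bar Y}$ and $e^{(1-1/e)\bar Y-Y}$ are supermartingales. So, for one arm, the first two bounds fail with probability at most $2e^{-L^2/2}$.

When they hold, each entry of $\hat Q-\bar Q$ has predictable variation at most $L^8\bar Y\le21nL^8$, because only outages produce nonzero records. Freedman's inequality [17] states that a martingale with increments bounded by $b$ reaches absolute value $y$, with variation at most $s$, with probability at most $2\exp(-y^2/(2s+2by/3))$. For $b=2L^4$ and $y=7L^5\sqrt n$, this is at most $2e^{-L^2}$. A union bound over $T$ starting frames, $1/\pi$ arms and $(d+1)^2$ entries proves the claim.

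We now work on the event (A.4). Let $\omega_t=\nu(\ell_t(x(\xi))\ge1)$, and let $\Omega$ be its running sum within a stage. Applying (A.1) and (A.4) to the monitor gives

$$\pi\Omega\le3n\ \text{ always},\qquad\pi\Omega\ge0.45\,n\ \text{ once the monitor reaches }n. \tag{A.5}$$

**Lemma 3.** *At the end of an epoch, $\Psi$ is convex and $(L^5/4)$-Lipschitz, and*

$$\Psi(v(u))\le(\eta/\gamma)B(u)+L^{-5}(1+|v(u)|)\qquad\text{for all }u\in\mathcal P^\circ. \tag{A.6}$$

*Under rules 2–4, also $\mathbb E_\mu\Psi\ge1/2$.*

*Proof:* Rule 1 is immediate.

*Rule 2.* The function $\Psi$ is a convex 1-Lipschitz minorant of $(\eta/\gamma)B\circ x$. If $|y|\le1/(4L)$, Jensen's inequality gives $\mathbb E_\mu\Psi\ge1/2$. Otherwise, Lemma 1(a) shows that the numerator has mean at least $4L|y|\ge\max\{1,|y|\}$.

*Rule 3.* Lemma 1(b) gives $\mathbb E_\mu\Psi\ge1$, and $\|\hat Q\|\le10nL^4$ gives the Lipschitz bound. The map $Q\mapsto\Psi_Q(v)$ is sublinear, so Lemma 2 gives $\Psi_{\bar Q}(v(u))\le0$. By (A.4),

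$$\Psi(v(u))\le20L^6n^{-1/2}(1+|v(u)|)\le L^{-5}(1+|v(u)|).$$

*Rule 4.* Inequality (A.6) is immediate for $u\notin\mathcal C$. Suppose that some $u\in\mathcal P^\circ$ is still in $\mathcal C$. We show that rule 3 would have applied in one of the $L$ stages.

*Step 1: a good cell.* Fix a tube containing $u$, and let $k^*$ be the index of its cell. Let $k_1\le\dots\le k_{L+1}\le k^*$ be the lowest indices of cells meeting $\mathcal C$, at the start of each stage and at the end of the last. Note that

$$k^*-k_1+1\le2L^5/\delta+2<2^{L-1}.$$

In stage $i$, take the largest $j$ with $k_i+2^j-1\le k^*$, so that $j<L$. If $k_{i+1}\ge k_i+2^j$, then $k^*-k_{i+1}+1<(k^*-k_i+1)/2$. This cannot happen $L$ times. Hence in some stage

$$k_{i+1}\le k_i+2^j-1\le k^*.$$

By convexity, cell $k_i+2^j-1$ then contains a point $u'$ that stays in $\mathcal C$ throughout the stage. It also contains a point $u''$ of the segment $[0,u]$. In particular it has an arm, whose anchor $z$ is within $3\delta=1/(L\rho)$ of both points in $v$-coordinates. For $\tilde u\in\{u',u''\}$ and $r\in[1/\rho,1]$,

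$$z+r(x(\xi)-z)=\tilde u+r\big(x(\xi+\zeta)-\tilde u\big),\qquad\zeta=\tfrac{1-r}{r}\big(v(z)-v(\tilde u)\big),\quad|\zeta|\le\tfrac1L. \tag{A.7}$$

*Step 2: its arm is never retired.* Take $\tilde u=u'$. Every point the arm can transmit is a convex combination of $u'$ and a point with $|v|\le2L$. Both satisfy $\eta B\le\gamma$, the latter because rule 2 did not apply. So the arm is not retired on account of $B$.

Now take $\tilde u=u''$. Since $c_t(u'')\le1$, contracting toward $u''$ cannot increase $\ell_t$. By (A.1), (A.5) and (A.7), $\bar Y\le e^{1/L}\pi\Omega\le4n$. Thus $Y\le9n$. The same bound shows that the back-off arm is never retired.

*Step 3: one of these two arms passes the test.* Put $x'=u''+(x-u'')/\rho$ and $x''=x/(1+s_1)$. The differences $\ell_t(x)-\ell_t(x')$ and $\ell_t(x)-\ell_t(x'')$ are always nonnegative. If $x\in\mathcal P$ and $c_t(x)>1$, at least one is positive:

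- If $c_t(x)\le1+s_1$, then $c_t(x'')\le1$.
- Otherwise $1+s_l<c_t(x)\le1+s_{l+1}$ for some $l<q$, and then $c_t(x')\le1+s_l$.

By (A.1), (A.3) and (A.7), the values of $D(Q_t)$ for the two arms sum to at least

$$\omega_t-(e^{1/L}-1)\,q\,\omega_t-3/T.$$

Multiply by $\pi$ and sum over the stage. By (A.5), one of the arms has $D(\bar Q)\ge n/5$. By (A.4), $|D(\hat Q)-D(\bar Q)|\le L^8\sqrt n\le n/10$. Rule 3 therefore applies, a contradiction. ∎

### D. Proofs of the main results

*Proof of Theorem 1:*

*Step 1: the score is a lower bound.* By (3), (A.6) and Lemma 1(e), update (5) preserves the inequality

$$V(u)\le\eta\sum\nolimits_t\big(f_t(u)-f_t(x_t)\big)\qquad(u\in\mathcal P^\circ), \tag{A.8}$$

where the sum covers the elapsed frames of the phase. It also preserves convexity.

*Step 2: the total weight decreases.* Let $Z=\int_{\mathcal P}e^{-V}$, and let $Z^+$ be its value after (5). The function $2(\eta A+\gamma\Psi)$ is $\gamma L^5$-Lipschitz. Cauchy–Schwarz, Lemma 1(c,d) and (A.2) give

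$$\log\frac{Z^+}Z\le-\eta A(0)-\gamma\mathbb E_\mu\Psi+\frac{\gamma^2L^{16}}2+\frac{3\gamma d}{L^2}\le-\eta|G|-\gamma\mathbb E_\mu\Psi+\frac{4\gamma}L.$$

For a completed epoch, this is at most $-\gamma/3$. For an unfinished last epoch, apply (5) with $\Psi=0$ in the analysis. This preserves (A.8) and raises $\log Z$ by at most 1.

Fix $u\in\mathcal P^*$. The set $\big((1-\varepsilon)u+\varepsilon\mathcal P/\Gamma\big)/(1+\varepsilon)$ lies in $\mathcal P^\circ$ and has volume at least $(2\Gamma T)^{-d}\operatorname{vol}\mathcal P$. On it, $f_t\le f_t(u)+2\varepsilon$. Bound $Z$ from below by integrating over this set and using (A.8). A phase with $k$ completed epochs then satisfies

$$\eta\sum\nolimits_t\big(f_t(x_t)-f_t(u)\big)\le d\log(2\Gamma T)+3-k\gamma/3. \tag{A.9}$$

*Step 3: the cost of probing.* Let $y$ be a point that a tube arm or the monitor can transmit. Then $|v(y)|\le L^5$, and $\eta B(y)\le\gamma$ before each frame in which the arm is unretired. One frame adds at most $L^5+2$ to $B(y)$. By (A.2), $|A(v(y))|\le(2L^5+3)\gamma/\eta$ at all times. Over the interval in which the arm is unretired, (3) therefore gives

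$$\sum\nolimits_t\big(f_t(y)-f_t(x_t)\big)\le6L^5\gamma/\eta.$$

The arm's sampling law is fixed during the stage, so we may average this over $y$. The back-off arm obeys the same bound, up to an extra $\min\{1,s_1\}$ per frame, because $f_t(rx)\le f_t(x)+1-r$.

An epoch has at most $L$ stages, and the total selection probability is at most $L^{-8}$. Apart from the back-off term, probing thus costs at most $\gamma/(12\eta)$ per epoch. Put $\bar f_t=\mathbb E_tf_t(p_t)-\pi\min\{1,s_1\}$, where $\mathbb E_t$ averages over the randomness of frame $t$. With (A.9), each phase satisfies

$$\eta\sum\nolimits_t\big(\bar f_t-f_t(u)\big)\le L^2-k\gamma/4.$$

*Step 4: summing the phases.* A completed phase has $k=L^{20}$, so it contributes at most $-2L^2/\eta$ to $\sum_t(\bar f_t-f_t(u))$. The next phase has rate $\eta/2$ and contributes at most $2L^2/\eta$. Hence the total is at most the bound for the first phase, which is $L^{20}\sqrt T$.

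By Azuma's inequality, $\sum_t(f_t(p_t)-\mathbb E_tf_t(p_t))\le L\sqrt T$ except with probability $1/(2T)$. Since $\pi s_1\le\Gamma\rho^{-(d+q-2)}$, the regret bound follows.

*Step 5: outages.* Because $\bar f_t-f_t(0)\ge-2$, a phase can be completed only if $L^2/\eta\le T$. There are thus at most $L$ phases and $L^{22}$ stages.

If $c_t(x_t)>1$, then $c_t\circ x>1$ on a half-space whose boundary passes through $w_t$. Symmetry of $\nu$ and (A.1) give $\omega_t\ge1/(2e)$. By (A.5), a stage has at most $18n/\pi$ such frames. Its arms cause at most $10nL^{-8}/\pi$ further outages. Therefore

$$\mathrm{Out}(T)\le19L^{22}n/\pi\le L^{7d+50}\rho^{d-1}.\qquad∎$$

*Proof of Theorem 2:* Draw $\theta$ uniformly from the probability simplex in $\mathbb R^k$. The two networks are as follows.

- (a) Let $\mathcal P=[0,1]^k$, $y_i=\sum_jp_j$ and $z_i=p_i$. Set $U=\log(1+y_1)/\log(1+k)$, $\Delta=1-y_1$ and $u=\theta$.
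- (b) The devices have power budgets $1$ and $k-1$. Let $y_i=p_{1i}+p_{2i}$ and $z_i=p_{1i}$. Set $U=\sum_i\log(1+y_i)/(k\log2)$, $\Delta=k-\sum_iy_i$ and $u=(\theta_i,1-\theta_i)_i$.

In both cases, $\max_iy_i\le1$ implies

$$1-y_i\le\Delta,\qquad1-\sum\nolimits_iz_i\le\Delta,\qquad U(u)-U(p)\ge\Delta/(2k). \tag{A.10}$$

Only $q-1$ levels exceed 1. So for some $h\in\{1,\rho^{-1},\dots,\rho^{1-q}\}$, the report is constant on the load interval $I=(1+h/\rho,\,1+h]$.

Each frame is independently a *burst* with probability $4M/T$. The load is $\max_iy_i$ outside bursts, and

$$\max_i\big[y_i+h(z_i-\theta_iy_i)\big]$$

during a burst. All gains are nonnegative, all loads are at most $2k$, and $u$ always has load 1. A frame without an outage has $U(p)\le U(u)$. In (a) this holds because the load is at least $y_1$, and in (b) because $u$ maximizes $U$.

Call a burst a *hit* if its load is outside $I$. Set $b(p)=\min\{1,\Delta/h\}$ if $\max_iy_i\le1$, and $b(p)=1$ otherwise. We claim that for fixed $p$, a burst is a hit with probability, over $\theta$, at most

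$$(3k)^{k-1}\big(b(p)+\rho^{1-k}\big). \tag{A.11}$$

This is trivial if $b(p)=1$. Otherwise the load is at most $1+h$, so a hit requires load at most $1+h/\rho$. By (A.10), this forces $\theta_i\ge z_i-a$ for all $i$, where $a=b(p)+1/\rho$. Such $\theta$ lie in a copy of the simplex scaled by at most $(k+1)a\le3k\max\{b(p),1/\rho\}$. This proves (A.11).

Now simulate the policy with the same random choices and burst times, but answer every burst with the report belonging to $I$. The simulated profiles are independent of $\theta$, and they agree with the real ones up to and including the first hit. Let $\tau$ be the first time at which their running sum $\sum_tb(p_t)$ reaches $T\rho^{1-k}$, or $T$ if it never does. The sum at time $\tau$ is at most $2T\rho^{1-k}$. By (A.11), the probability of a hit by time $\tau$ is at most

$$(4M/T)\,(3k)^{k-1}\cdot3T\rho^{1-k}=3/16.$$

By Chernoff's bound, there are at most $M$ bursts with probability at most $e^{-9M/8}<1/3$. Thus, with probability above $1/3$, there are more than $M$ bursts and no hit by time $\tau$. This remains true for some fixed $\theta$.

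On this event, suppose that $\mathrm{Out}(T)\le M$. Every burst up to $\tau$ is an outage, so $\tau<T$ and the running sum has reached its target. By (A.10), each frame up to $\tau$ without an outage contributes at least $hb(p_t)/(2k)$ to the regret against $u$. Later frames without an outage contribute at least 0, and outages contribute at least $-1$. Hence

$$\mathrm{Reg}(T)\ge\frac h{2k}\big(T\rho^{1-k}-M\big)-M\ge\frac{T\rho^{2-k-q}}{2k}-2M.$$

Before the first hit, frames without an outage are not bursts. Disclosing their gains therefore reveals nothing about $\theta$. ∎

*Proof of Corollary 1:* For the upper bound in (i), use Theorem 1 with $\rho^{d+q-2}=2\Gamma T/R$. For the lower bound, use network (a) with $\rho^{d+q-2}=T/(8dR)$. Then $M\le T/R\le R$, so the regret alternative in Theorem 2 exceeds $R$.

For sufficiency in (ii), we may assume $q\le\lceil\log T\rceil$ by ignoring levels. Take $\rho=\max\{2,T^{1/(2q)}\}$, which is polylogarithmic. For necessity, choose a polylogarithmic $\rho$ for which $M$ exceeds the claimed outage bound. Theorem 2 then forces $(d+q-2)\log\rho\ge(\frac12-o(1))\log T$. ∎

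*Proof of Theorem 3:* Run Algorithm 1 with $q=1$, $\pi=L^{-10}$ and no tube arms. The back-off arm now transmits $x(\xi)$. By homogeneity, the second reported bit equals $\ell_t(r_tx(\xi))$, so the arm obtains the same records as before.

Nonzero records still require an outage, and the arm's outage probability is at most $\pi\omega_t$. Thus (A.4) and (A.5) hold, and the arm is never retired. Since $s_1=\Gamma$, Step 3 of Lemma 3 shows that this arm alone passes the test whenever the monitor reaches $n$. So rule 4 is never used.

The proof of Theorem 1 now applies without the cost $\pi\min\{1,s_1\}$, because power is never backed off. It gives regret at most $L^{21}\sqrt T$ and at most $19L^{22}n/\pi\le L^{57}$ outages. ∎

## References

[1] A. Marcastel, E. V. Belmega, P. Mertikopoulos, and I. Fijalkow, "Online interference mitigation via learning in dynamic IoT environments," in *IEEE GLOBECOM Workshops*, 2016.

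[2] M. Mahdavi, R. Jin, and T. Yang, "Trading regret for efficiency: Online convex optimization with long term constraints," *J. Mach. Learn. Res.*, vol. 13, 2012.

[3] A. Sinha and R. Vaze, "Optimal algorithms for online convex optimization with adversarial constraints," in *NeurIPS*, 2024.

[4] H. Balasundaram, K. K. Mahendran, and R. Vaze, "Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization," arXiv:2603.20671, 2026.

[5] H. Balasundaram, K. K. Mahendran, and R. Vaze, "Lower bound on the cumulative constraint violation for the OGD+Projection algorithm for constrained online convex optimization (COCO)," arXiv:2607.10808, 2026.

[6] Y. Noam and A. J. Goldsmith, "The one-bit null space learning algorithm and its convergence," arXiv:1301.2030, 2013.

[7] A. Tsakmalis, S. Chatzinotas, and B. Ottersten, "Centralized power control in cognitive radio networks using modulation and coding classification feedback," arXiv:1510.06634, 2015.

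[8] K. Sridharan and S. W. W. Yoo, "Online learning with unknown constraints," arXiv:2403.04033, 2024.

[9] A. Flaxman, A. T. Kalai, and H. B. McMahan, "Online convex optimization in the bandit setting: Gradient descent without a gradient," in *SODA*, 2005.

[10] J. C. H. Lee and P. Valiant, "Optimizing star-convex functions," in *FOCS*, 2016.

[11] S. Bubeck, Y. T. Lee, and R. Eldan, "Kernel-based methods for bandit convex optimization," in *STOC*, 2017.

[12] H. Fokkema, D. van der Hoeven, T. Lattimore, and J. J. Mayo, "Online Newton method for bandit convex optimisation," in *COLT*, 2024.

[13] L. G. Roberts, "Picture coding using pseudo-random noise," *IRE Trans. Inf. Theory*, vol. 8, 1962.

[14] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[15] S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou, *Geometry of Isotropic Convex Bodies*. AMS, 2014.

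[16] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.
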